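\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}

\title{Minimax rates for density estimation from weakly dependent time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $(X_t)_{t\in\Z}$ be random vectors of $\R^d$ which all have the same density $f$, of H\"older regularity $\rho>0$. The sequence need not be stationary. For $n$ independent observations and any $q>0$, the best possible rates of estimation are
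\begin{equation}\label{iid1}
\|\hat f_n(x)-f(x)\|_q=O\big(n^{-\rho/(2\rho+d)}\big)
\end{equation}
at a point, where $\|Y\|_q=(\E|Y|^q)^{1/q}$, and
\begin{equation}\label{iid2}
\Big\|\sup_{\|x\|\le M}|\hat f_n(x)-f(x)|\Big\|_q=O\big((\log n/n)^{\rho/(2\rho+d)}\big)
\end{equation}
on a ball. Both are reached by linear estimators
\begin{equation}\label{lin}
\hat f_n(x)=\frac1n\sum_{t=1}^nK_n(x,X_t).
\end{equation}
We determine what becomes of these rates under the $\eta$-dependence of Doukhan \& Louhichi \cite{DL99}, when the pairs $(X_s,X_t)$ have bounded densities and $\eta_r=O(r^{-a})$ with $a>1$.

After Doukhan \& Louhichi \cite{DL01}, this model was studied by Ragache \& Wintenberger \cite{RW}. Their Theorem~1 gives (\ref{iid1}) when
\begin{equation}\label{old}
a>\max\Big(1+\frac2d+\frac{d+1}\rho,\ 2+\frac1d\Big),\qquad q\le q_0=2\lceil (a-1)/2\rceil .
\end{equation}
Their uniform bound requires $a\ge4$, $\rho>2d$ and $q\le q_0$. Its order $n^{-\rho/(2\rho+d+2d/(q_0+d))}$ exceeds (\ref{iid2}) by a power of $n$. They leave the minimax rates as an open question.

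Much of the later work assumes geometric or subgeometric decay, for which Bernstein inequalities such as that of \cite{DN} are available (see \cite{GW,BK,HSFS}). For polynomial decay and $d=1$, there are central limit theorems \cite{BDLR}, and bounds on integrated risks in terms of causal coefficients \cite{Ler,DM}. Uniform bounds under polynomial decay are known for mixing sequences \cite{Yu,Han,LT}. They rest on coupling properties that $\eta$-dependence does not provide. We know of no earlier result giving (\ref{iid2}) over the class considered here, for any value of $a$, nor of a minimax lower bound for this class beyond the i.i.d.\ ones.

We prove that the minimax risks are obtained by adding two terms to the i.i.d.\ rates. One is $n^{-a/q}$. The other is
\begin{equation}\label{delta}
\delta_n=\Big(\frac{\lambda_n}{n^a}\Big)^{\rho/(2a\rho+\kappa)},\qquad
\kappa=d+1+\Big(1-\frac1d\Big)(\rho\wedge d),\qquad
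\lambda_n=\begin{cases}\log n,&d=1,\\1,&d\ge2.\end{cases}
\end{equation}
The upper and lower bounds agree up to constants, except for the single pair $(d,a)=(1,2)$, where a power of $\log n$ separates them. Outside this case, (\ref{iid1}) and (\ref{iid2}) can be achieved if and only if
\begin{equation}\label{new}
a\ge a_*:=\kappa/d\qquad\text{and}\qquad q\le a(2+d/\rho).
\end{equation}
The threshold $a_*$ never exceeds $2$.

The usual approach bounds covariances term by term, and pays each time for the large Lipschitz constant of the kernel. We use the following observation instead. If a small ball is visited far too often, then so is a larger ball, and this can be detected by a function with a smaller Lipschitz constant. An induction over the scales of time and space turns this observation into a sharp variance bound. A second induction passes from one point to a whole grid at no cost in the dependence term. The lower bounds come from hidden Markov chains.

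Section~\ref{sec:main} states the assumptions and the results. Section~\ref{sec:models} describes examples of processes and constructs the estimators. The theorems are derived from three lemmas in Section~\ref{sec:proof}.

\section{Main results}\label{sec:main}

\subsection{Weak dependence}

We give $\R^d$ the maximum norm $\|\cdot\|$; another choice only changes constants. For $F:(\R^d)^u\to\R$, $\Lip(F)$ is the Lipschitz constant for the distance $\sum_{i\le u}\|x_i-y_i\|$.

\begin{definition}[$\eta$-dependence, \cite{DL99}]
For $r\ge1$, $\eta_r$ is the least number such that
\begin{equation}\label{eta}
\big|\cov\big(F(X_{s_1},\dots,X_{s_u}),G(X_{t_1},\dots,X_{t_v})\big)\big|\le\big(u\Lip(F)+v\Lip(G)\big)\eta_r
\end{equation}
whenever $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$ and $F,G$ are Lipschitz functions bounded by $1$.
\end{definition}

\noindent{\bf Remark.} If $F$ and $G$ are bounded by $b$, then (\ref{eta}) holds with its right side multiplied by $b$.

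\subsection{Notations and definitions}

Let $\mathcal C_\rho(H)$ be the set of functions whose partial derivatives of orders $0,\dots,\lceil\rho\rceil-1$ are bounded by $H$, those of the last order being H\"older with exponent $\rho-\lceil\rho\rceil+1$ and constant $H$. Fix $a>1$, $A,H>0$ and $B\ge H^2$. We call $\cP$ the set of laws of sequences such that:
\begin{itemize}
\item[][H1] $\eta_r\le Ar^{-a}$ for all $r\ge1$;
\item[][H2] all the $X_t$ have the same density $f\in\mathcal C_\rho(H)$;
\item[][H3] for $s\ne t$, the pair $(X_s,X_t)$ has a density bounded by $B$.
\end{itemize}
Every i.i.d.\ sequence satisfying [H2] belongs to $\cP$.

We write $\preceq$ for an inequality up to a constant depending only on $d,\rho,a,A,B,H,M,q$ and on the kernel chosen in Section~\ref{sec:est}. We write $\asymp$ when such an inequality holds in both directions. Statements involving $n$ are meant for $n$ larger than a constant of the same kind.

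\subsection{Results}

In the first two theorems the infimum is over all estimators based on $X_1,\dots,X_n$, and $\delta_n$ is given by (\ref{delta}).

\begin{theorem}[$\mathbb L^q$-convergence]\label{th1}
Suppose $(d,a)\ne(1,2)$. For all $x\in\R^d$ and $0<q<\infty$,
\[
\inf_{\hat f_n}\sup_{\cP}\|\hat f_n(x)-f(x)\|_q\asymp n^{-\rho/(2\rho+d)}+\delta_n+n^{-a/q}.
\]
\end{theorem}

\begin{theorem}[Uniform rates]\label{th2}
Suppose $(d,a)\ne(1,2)$. For all $M>0$ and $0<q<\infty$,
\[
\inf_{\hat f_n}\sup_{\cP}\Big\|\sup_{\|x\|\le M}|\hat f_n(x)-f(x)|\Big\|_q\asymp\Big(\frac{\log n}n\Big)^{\rho/(2\rho+d)}+\delta_n+n^{-a/q}.
\]
If moreover $a\ge a_*$, there are estimators such that, under every law of $\cP$,
\[
\sup_{\|x\|\le M}|\hat f_n(x)-f(x)|=O\big((\log n/n)^{\rho/(2\rho+d)}\big)\qquad\text{almost surely.}
\]
\end{theorem}

\begin{theorem}[Linear estimators]\label{th3}
Suppose $(d,a)\ne(1,2)$. With the infimum restricted to the estimators (\ref{lin}), $K_n$ being any measurable function,
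\[
\inf_{K_n}\sup_{\cP}\|\hat f_n(x)-f(x)\|_2\asymp n^{-\rho/(2\rho+d)}+\Big(\frac{\lambda_n}{n^a}\Big)^{\rho/(2a\rho+2d)}.
\]
\end{theorem}

\noindent{\bf Remarks.}
\begin{itemize}
\item Both parts of (\ref{new}) are strictly weaker than those of (\ref{old}), since $a_*\le2$ and $q_0<a+1$. In particular the polynomial losses of \cite[Theorem~3]{RW} can be avoided, in mean and almost surely, at every regularity.
\item For $a<a_*$ the pointwise and uniform risks have the same order: the supremum no longer costs a logarithm.
\item By Theorem~\ref{th3}, all linear estimators lose a power of $n$ in quadratic risk when $d\ge2$, $\rho<d$ and $a<2$. For instance, if $d=2$ and $\rho=1$, the i.i.d.\ rate is attainable for $a\ge7/4$, but linear estimators need $a\ge2$.
\item For $(d,a)=(1,2)$ the lower bounds still hold, so (\ref{iid1}) is impossible. We prove that both minimax risks are then $\preceq(\log^2n/n)^{\rho/(2\rho+1)}+n^{-2/q}$, but we do not identify the exact power of the logarithm.
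\item Our estimators depend on the parameters of $\cP$, but not on $q$. We do not treat the dynamical systems with singular joint laws which are also considered in \cite{RW}.
\end{itemize}

\section{Models, applications and extensions}\label{sec:models}

\subsection{Examples of $\eta$-dependent time series}

{\bf Two-sided moving averages.} Let $X_t=\sum_{i\in\Z}c_i\epsilon_{t-i}$, with i.i.d.\ integrable real innovations and $c_i=O(|i|^{-a-1})$. Then [H1] holds for some $A$ (see \cite{DL99}, and \cite[Section~3.1]{RW} for conditions ensuring [H3]). Under [H2] and [H3], we obtain (\ref{iid1}) and (\ref{iid2}) for $a>2$ and $q\le a(2+1/\rho)$.

\medskip\noindent{\bf Geometric decays.} If $\eta_r=O(e^{-cr^b})$ with $b,c>0$, then [H1] holds for every $a$, with a suitable $A$. Under [H2] and [H3], Theorem~\ref{th2} gives (\ref{iid2}) for each $q$, without the extra logarithms of \cite[Theorem~2]{RW}.

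\medskip\noindent{\bf Hidden Markov chains.} Chains with long holding times are a classical source of extremal examples (see \cite{DMR}). Let $R\ge1$, let $\pi$ be a probability on $\{0,\dots,J\}$, and let $\varphi_0,\dots,\varphi_J$ be densities on $\R^d$. Consider the stationary chain $(\xi_t)$ which, at each step, is redrawn from $\pi$ with probability $1/R$ and otherwise stays where it is. Given the chain, let the $X_t$ be independent with densities $\varphi_{\xi_t}$.

\begin{proposition}\label{hmm}
Suppose that, for $j\ge1$, the laws $\varphi_j$ and $\varphi_0$ can be coupled at mean distance at most $w_j$, where $w_{j+1}\ge2w_j>0$. Then $(X_t)$ has marginal density $\sum_j\pi_j\varphi_j$, its pairs have densities bounded by $\sum_j\pi_j\|\varphi_j\|_\infty^2$, and
\[
\eta_r\le4e^{-r/R}\max_{j\ge1}\pi_jw_j\preceq r^{-a}R^a\max_{j\ge1}\pi_jw_j .
\]
\end{proposition}

\begin{proof}
The density of a pair is at most $\E(\|\varphi_{\xi_s}\|_\infty\|\varphi_{\xi_t}\|_\infty)$, and the Cauchy--Schwarz inequality gives the stated bound.

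In (\ref{eta}), put $\bar F(j)=\E(F\mid\xi_{s_u}=j)$ and $\bar G(j)=\E(G\mid\xi_{t_1}=j)$. By the Markov property, the covariance equals $(1-1/R)^{t_1-s_u}\cov_\pi(\bar F,\bar G)$. Let $U=u\Lip(F)$. Changing the state drawn at the last renewal up to time $s_u$, and keeping all the other draws, shows that $|\bar F(j)-\bar F(0)|\le2\wedge Uw_j$. Summing two geometric series,
\[
\var_\pi\bar F\le\Big(\max_{j\ge1}\pi_jw_j\Big)\sum_{j\ge1}\Big(\frac4{w_j}\wedge U^2w_j\Big)\le8U\max_{j\ge1}\pi_jw_j .
\]
The same argument applies to $\bar G$, and $2|\cov_\pi(\bar F,\bar G)|\le\var_\pi\bar F+\var_\pi\bar G$.
\end{proof}

This bound involves a maximum over $j$ and not a sum. That is the origin of the logarithm in (\ref{delta}).

\subsection{$\tilde\phi$-dependent time series}

The coefficients $\tilde\phi$ of Dedecker \& Prieur \cite{DP}, in the Lipschitz form used in \cite{RW}, bound the covariance in (\ref{eta}) by $v\,\E|F|\Lip(G)\tilde\phi(r)$. Hence $\tilde\phi(r)\le Ar^{-a}$ implies [H1], and all our upper bounds apply.

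A little more is true. For a kernel of bandwidth $h$ and height $1$, [H2] and [H3] now make the covariance at lag $r$ at most of order $h^{2d}\wedge h^{d-1}r^{-a}$. So if $a\ge1+1/d$, the ordinary kernel estimator on $\ell$ observations has variance $\preceq1/(\ell h^d)$. The proof of Lemma~\ref{l3} for $a\ge a_*$ then applies with $L=1$ and with $d+1$ in place of $\kappa$. This gives (\ref{iid1}) and (\ref{iid2}) for $a\ge1+1/d$ and $q\le a(2+d/\rho)$. The condition for (\ref{iid1}) in \cite{RW} is $a>1+2/d+1/\rho$ and $q\le q_0$.

\subsection{Density estimators and bias}\label{sec:est}

Let $\cX$ be a single point for Theorem~\ref{th1}, and the ball $\{\|x\|\le M\}$ for Theorem~\ref{th2}. Write $\|\cdot\|_{\cX}$ for the supremum norm on $\cX$.

A \emph{bump of radius $s$} is a function $g:\R^d\to[0,1]$, with $\Lip(g)\le2/s$, which vanishes outside a given open ball of radius $s$. Bumps are called \emph{disjoint} if their balls are disjoint. Given an integer $L\ge1$, cut time into \emph{cells} $Q_b=\{(b-1)L+1,\dots,bL\}$. For a finite interval $I\subset\Z$, set
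\[
S_I(g)=\sum_{b\in I}\max_{t\in Q_b}g(X_t).
\]
Each cell thus counts at most one visit, as in the blocks method of extreme value statistics (see \cite{SW}).

\medskip\noindent{\bf Block estimators.} Fix a Lipschitz kernel $K$ which vanishes outside the open unit ball, has integral $1$, and has zero moments of orders $1,\dots,\lceil\rho\rceil-1$. Write $K=C_K(g^+-g^-)$, where $g^\pm$ are bumps of radius $1$ centred at $0$. For $0<h\le1$ take
\[
L=\lfloor h^{-(d-\rho)_+}\rfloor,\qquad g_z^\pm=g^\pm((\cdot-z)/h).
\]
On a block of $\ell=L|I|$ observations define
\[
Y(z)=\frac{C_K}{\ell h^d}\big(S_I(g_z^+)-S_I(g_z^-)\big).
\]
Replacing the maxima by sums gives the ordinary kernel estimator, whose bias is $\preceq h^\rho$. In one cell, the sum exceeds the maximum by at most the number of pairs of observations falling in the ball. By [H3] this number has mean $\preceq L(L-1)h^{2d}$. Therefore
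\begin{equation}\label{bias}
|\E Y(z)-f(z)|\preceq h^\rho+(L-1)h^d\preceq h^\rho .
\end{equation}

\noindent{\bf Medians.} We next use the median-of-means device \cite{NY}, which has been applied to kernel estimators in \cite{HLM} and, under strong mixing, in \cite{LT}. Given $k$, put $\ell=L\lfloor n/(2kL)\rfloor$. For $i\le k$, let $Y_i$ be the estimator on the block $\{(2i-2)\ell+1,\dots,(2i-1)\ell\}$. Let $\tilde f(z)$ be the lower median of $Y_1(z),\dots,Y_k(z)$, for $z$ in a finite set $\cZ$ defined as follows.

If $\cX$ is a point, then $\cZ=\cX$. Otherwise, consider the cubes $z+[0,2h)^d$, $z\in2h\Z^d$, which meet $\cX$. Attach to each one the nodes $z+2h\{0,\dots,\lceil\rho\rceil\}^d$, and let $\cZ$ be the set of all nodes. Extend $\tilde f$ to each cube by tensor Lagrange interpolation at its nodes. This interpolation reproduces the Taylor polynomials of $f$, and its norm does not depend on $h$. In both cases, $|\cZ|\preceq h^{-d}$ and
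\begin{equation}\label{interp}
\|\tilde f-f\|_{\cX}\preceq h^\rho+\max_{z\in\cZ}|\tilde f(z)-f(z)|.
\end{equation}
The bumps $g_z^+$, $z\in\cZ$, are disjoint, and so are the $g_z^-$.

\medskip\noindent{\bf Combination of bandwidths.} Put $b_n=\lceil\log n\rceil$ if $\cX$ is a ball and $a\ge a_*$, and $b_n=1$ otherwise. Set
\[
h_0=\begin{cases}
\delta_n^{1/\rho}&\text{if }a<a_*,\\
(b_n/n)^{1/(2\rho+d)}&\text{if }a\ge a_*\text{ and }(d,a)\ne(1,2),\\
(\log^2n/n)^{1/(2\rho+1)}&\text{if }(d,a)=(1,2).
\end{cases}
\]
Let $h_j=2^jh_0$, and let $j_*$ be the last index with $h_j\le1$. For $0\le j\le j_*$, call $\tilde f_j$ the estimator above with $h=h_j$ and $k=k_*(j+1)^2b_n$.

We combine these estimators in the spirit of Lepski \cite{Lep}. Start from $f^*_{j_*+1}=0$. For $j=j_*,\dots,0$, let $f_j^*(x)$ be the point closest to $\tilde f_j(x)$ in the interval
\[
\big[f^*_{j+1}(x)-2C_*h_{j+1}^\rho,\ f^*_{j+1}(x)+2C_*h_{j+1}^\rho\big].
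\]
The final estimator is $\hat f_n=f_0^*$. The constants $k_*$ and $C_*$ are supplied by Lemma~\ref{l3}.

\section{Proof of the Theorems}\label{sec:proof}

The bias is bounded by (\ref{bias}). The fluctuations are handled by three lemmas, valid under every law of $\cP$ and for all $(d,a)$. For $0<p\le1$ put
\[
\lambda(p)=\begin{cases}1,&d\ge2,\\ \log(e/p),&d=1,\ a<2,\\ \log^{3/2}(e/p),&d=1,\ a\ge2,\end{cases}
\]
and, given the cell length $L$,
\[
\Theta(p)=1\vee\Big\{\big(L^{1+1/d-a}\lambda(p)\big)^{1/a}p^{1-2/a}\Big\},\qquad
\Theta_N(p)=1\vee\big\{N^{-1/(4a)}\Theta(p)\big\}.
\]

\begin{lemma}[Moment inequality]\label{l1}
Let $L\ge1$ be any integer, and let $g_1,\dots,g_N$ be disjoint bumps of radius $s$, with $p=Ls^d\le1$. For every finite interval $I$,
\[
\sum_{j=1}^N\var S_I(g_j)\preceq N\,|I|\,p\,\Theta_N(p).
\]
\end{lemma}

\begin{lemma}[Probability inequality]\label{l2}
Let $\nu\ge1$ be an integer, $D=16\nu$, and let $k$ be a multiple of $D^\nu$. Consider $k$ successive blocks of $\ell$ observations, separated by gaps of at least $\ell$. For $z$ in a finite set $\cZ$, let $W_{i,z}\in[0,1]$ be a function of the $i$-th block, with Lipschitz constant at most $\Lambda/\ell$ and mean at most $m_z$. Put $\omega=\Lambda(k\ell)^{-a}$ and $r=k/(8D^\nu)$. If $k^{a+1}\le\omega^{-1/4}$ and $|\cZ|\le\omega^{-\nu/4}$, then
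\[
\PP\Big(\max_{z\in\cZ}\frac1k\sum_{i=1}^kW_{i,z}\ge\frac12\Big)\le C\Big(\sum_{z\in\cZ}(24m_z)^r+\omega\Big),
\]
where $C$ depends only on $\nu,a,A$.
\end{lemma}

\begin{lemma}[Fluctuation rates]\label{l3}
There are constants $k_*$ and $C_*\ge H$, not depending on $q$, such that the events $E_j=\{\|\tilde f_j-f\|_{\cX}>C_*h_j^\rho\}$, $0\le j\le j_*$, satisfy
\[
\PP(E_j)\preceq e^{-(j+1)^2b_n}+n^{-a}h_j^{-(\rho+d+1)}.
\]
Moreover $n^{-a}h_0^{-(\rho+d+1)}\le h_0^\rho$.
\end{lemma}

\noindent{\bf Remarks.}
\begin{itemize}
\item The factor $N^{-1/(4a)}$ in Lemma~\ref{l1} says that the worst effect of dependence can occur at only a few places at once. For this reason $\delta_n$ is the same in Theorems~\ref{th1} and~\ref{th2}.
\item In Lemma~\ref{l2} the term $\omega$ is not multiplied by $|\cZ|$, as it would be by a union bound.
\item Halving an interval around a gap is the classical way to bound variances of $\rho$-mixing sums \cite{Ibr}. Step~2 below borrows the truncation of random signs from a standard proof of Grothendieck's inequality. The recursion in Lemma~\ref{l2} is modelled on renormalization arguments in percolation (see \cite{SS}).
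\end{itemize}

\subsection*{Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{l1}]
Fix $L$. Put $\gamma=(a-1)/(2a+4)$ and $\Phi(t)=2-(t\vee1)^{-\gamma}$. We shall choose a small $\eps_0\le1/2$, then a large $u$, then a large $\Gamma\ge\eps_0^{-2}$. Until that choice is made, the constants in $\preceq$ do not depend on these three numbers.

By [H2] and [H3] there is a constant $C_0\ge1$ such that, for $|I|=k$,
\begin{equation}\label{crude}
\E S_I(g_j)\le C_0kp,\qquad \E S_I(g_j)^2\le C_0(kp+k^2p^2).
\end{equation}
Let $U_I=(S_I(g_j)-\E S_I(g_j))_{j\le N}$, and let $|\cdot|$ be the Euclidean norm of $\R^N$. Set
\[
k_0=\Gamma\Theta_N(p)/p,\qquad t=k/k_0,\qquad V=3C_0Nkp^2k_0 .
\]
We show by induction on $k$, simultaneously for all $s$, $N$, families of bumps and intervals, that
\begin{equation}\label{ind}
\E|U_I|^2\le V\Phi(t).
\end{equation}
This implies the lemma. For $t\le2$ it follows from (\ref{crude}), so let $t>2$.

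\medskip\noindent{\it Step 1: splitting the interval.}
Put $\eps=\eps_0t^{-\gamma}$. Then $\eps^2k\ge\eps_0^2\Gamma\ge1$. Split $I$ into successive intervals $I',I^0,I''$ with $|I'|=|I''|$ and $\eps^2k\le|I^0|\le3\eps^2k$. Write $U'=U_{I'}$ and $U''=U_{I''}$. By induction,
\[
\E|U'|^2+\E|U''|^2\le V\Phi(t/2)\le2V,\qquad \E|U_{I^0}|^2\le6\eps^2V .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{split}
\E|U_I|^2\le V\Phi(t/2)+2\E\langle U',U''\rangle+16\eps V .
\end{equation}
Each of $I'$, $I''$ contains at most $kL$ observations, and their distance in time is at least $\eps^2kL$. So if $F'$ and $F''$ are functions of these two groups of observations, bounded by $b$ and with Lipschitz constants at most $c$, then
\begin{equation}\label{cov}
|\cov(F',F'')|\preceq bc\,\beta,\qquad\beta:=\eps^{-2a}(kL)^{1-a}.
\end{equation}
Below, each object with a prime has an analogue with a double prime.

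For $i\ge1$ let $s_i=2^is$ and $p_i=Ls_i^d$. Let $m\ge0$ be the number of indices $i$ with $p_i\le1$. Define
\[
x_i=uN^{3/4}v_ikp_i,\qquad
v_i=\begin{cases}p_i^{-1/4},&d\ge2,\\1,&d=1,\ a<2,\\ \log^{1/2}(e/p),&d=1,\ a\ge2.\end{cases}
\]
We require $u\ge8C_0$. Then $x_1\ge\sqrt Nkp$, $x_i<x_{i+1}\le2^dx_i$ and $x_{m+1}>\sqrt Nk$. Also $v_i\ge1$ for $i\le m$. The weights satisfy
\begin{equation}\label{weights}
\sum_{i=1}^{m+1}v_ip_i^{1-1/d}\preceq\lambda(p),\qquad
\sum_{i=1}^m\frac{\Theta(p_i)^2}{v_i^2}\preceq\Theta(p)^2 .
\end{equation}
The first sum is geometric if $d\ge2$, and has $m+1\preceq\log(e/p)$ equal terms if $d=1$. For the second sum, if $d=1$ and $a<2$, then $\Theta(p_i)\le2^{-i(2/a-1)}\Theta(p)$. In the other cases $\sum_{i\le m}v_i^{-2}\preceq1$ and $\Theta(p_i)\preceq\Theta(p)$, because $\Theta$ is nonincreasing when $a\le2$ and bounded uniformly in $L$ when $a>2$.

Put $y=x_1/\eps$, $\chi'=1\wedge(2-|U'|/y)_+$ and $\tilde U'=\chi'U'$. Let $\mu$ and $\bar\mu$ be the minimum and the maximum of $|U'|$ and $|U''|$. We have $\chi'\chi''=1$ unless $\bar\mu>y$. In that event, either $\mu\le\eps\bar\mu$, or else $\mu>x_1$ and $\mu\bar\mu\le\mu^2/\eps$. Hence
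\begin{equation}\label{two}
\E\langle U',U''\rangle\le\E\langle\tilde U',\tilde U''\rangle+2\eps V+\eps^{-1}\E(\mu^2;\mu>x_1).
\end{equation}

\noindent{\it Step 2: moderate values.}
Let $\sigma$ be uniform on $\{-1,1\}^N$ and independent of the sequence, and let $\E_\sigma$ denote the average over $\sigma$. Let $F'_\sigma$ be $\chi'$ times the projection of $\langle\sigma,U'\rangle$ on $[-y/\eps,y/\eps]$. Since $\E_\sigma\langle\sigma,U'\rangle^4\le3|U'|^4$, and $|U'|\le2y$ when $\chi'\ne0$,
\[
\E_\sigma\big(\langle\sigma,\tilde U'\rangle-F'_\sigma\big)^2\le(\chi'\eps/y)^2\,\E_\sigma\langle\sigma,U'\rangle^4\le12\eps^2|U'|^2 .
\]
By the Cauchy--Schwarz inequality, the quantity
\[
\sum_j\cov(\tilde U'_j,\tilde U''_j)=\E_\sigma\cov\big(\langle\sigma,\tilde U'\rangle,\langle\sigma,\tilde U''\rangle\big)
\]
therefore differs from $\E_\sigma\cov(F'_\sigma,F''_\sigma)$ by $\preceq\eps V$.

As the bumps are disjoint, moving one observation changes at most two coordinates of $U'$. So $|U'|$ and $\langle\sigma,U'\rangle$ have Lipschitz constants at most $4/s$, and $\Lip(F'_\sigma)\le8/(\eps s)$. Thus (\ref{cov}) gives $|\cov(F'_\sigma,F''_\sigma)|\preceq\eps^{-3}\beta x_1/s_1$.

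Finally $|\E\tilde U'|=|\E(1-\chi')U'|\le2V/y$, and $V/y^2\le3C_0\eps^2/t$. So $|\langle\E\tilde U',\E\tilde U''\rangle|\preceq\eps^2V$. Altogether,
\begin{equation}\label{light}
\E\langle\tilde U',\tilde U''\rangle\preceq\eps V+\eps^{-3}\beta x_1/s_1 .
\end{equation}

\noindent{\it Step 3: large values.}
Fix $1\le i\le m$. If $z_j$ is the centre of $g_j$, then
\[
\bar g_j=1\wedge\big(2-2\|\cdot-z_j\|/s_i\big)_+
\]
is a bump of radius $s_i$, and $\bar g_j\ge g_j$. These larger bumps may overlap, so we assign each observation to only one of them. Define
\[
T'=\max_\tau\Big|\Big(\sum_{b\in I'}\max\{\bar g_j(X_l):l\in Q_b,\ \tau(l)=j\}\Big)_{j\le N}\Big|,
\]
where $\tau$ runs over the maps from $\bigcup_{b\in I'}Q_b$ to $\{1,\dots,N\}$, and $\max\emptyset=0$. For fixed $\tau$, each observation enters one coordinate. Hence $\Lip(T')\le2/s_i$. Moreover
\[
\big|(S_{I'}(g_j))_j\big|\le T'\le\big|(S_{I'}(\bar g_j))_j\big| .
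\]
For the first inequality, take $\tau(l)=j$ whenever $X_l$ lies in the ball of $g_j$. By (\ref{crude}), the means of both vectors have norm at most $C_0\sqrt Nkp_i\le x_i/8$.

Let $G'=1\wedge(4T'/x_i-1)_+$. If $|U'|>x_i$, then $T'>x_i/2$ and $G'=1$. If $G'>0$, then $(S_{I'}(\bar g_j))_j$ is at distance more than $x_i/8$ from its mean. Apply Chebyshev's inequality, and the induction hypothesis to each $\bar g_j$ alone:
\[
\E G'\preceq\frac{Nkp_i\Gamma\Theta(p_i)}{x_i^2}=\frac{N^{1/4}\Gamma\Theta(p_i)}{uv_ix_i}.
\]
Now $\PP(\mu>x_i)\le\E G'G''$ and $\Lip(G')\le8/(x_is_i)$. By (\ref{cov}),
\[
x_i^2\,\PP(\mu>x_i)\preceq\frac{N^{1/2}\Gamma^2\Theta(p_i)^2}{u^2v_i^2}+\beta\frac{x_i}{s_i}.
\]
Since $\mu\le\sqrt Nk<x_{m+1}$, summation and (\ref{weights}) give
\begin{equation}\label{heavy}
\E(\mu^2;\mu>x_1)\preceq\frac{N^{1/2}\Gamma^2\Theta(p)^2}{u^2}+\beta\sum_{i=1}^m\frac{x_i}{s_i}.
\end{equation}

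\noindent{\it Step 4: closing the induction.}
We have $\Theta(p)\le N^{1/(4a)}\Theta_N(p)=N^{1/(4a)}pk_0/\Gamma$. The first term of (\ref{heavy}) is thus at most $N(pk_0)^2/u^2\le V/(u^2t)$.

Next, $L^{1+1/d-a}\lambda(p)\le p^{2-a}\Theta(p)^a\le N^{1/4}p^2(k_0/\Gamma)^a$. As $s_i=(p_i/L)^{1/d}$, (\ref{weights}) yields
\[
\beta\sum_{i=1}^{m+1}\frac{x_i}{s_i}\preceq u\eps^{-2a}N^{3/4}k^{2-a}L^{1+1/d-a}\lambda(p)\le u\eps^{-2a}\Gamma^{-a}t^{1-a}V .
\]
Insert (\ref{two}), (\ref{light}) and (\ref{heavy}) into (\ref{split}). Because $\gamma<1/2$ and $a-1=(2a+4)\gamma$, there is a constant $C_1$, independent of $\eps_0,u,\Gamma$, with
\begin{align*}
\frac{\E|U_I|^2}V-\Phi(t/2)&\le C_1\Big(\eps+\frac1{\eps u^2t}+\frac{u\,t^{1-a}}{\eps^{2a+3}\Gamma^a}\Big)\\
&\le C_1t^{-\gamma}\Big(\eps_0+\frac1{\eps_0u^2}+\frac u{\eps_0^{2a+3}\Gamma^a}\Big).
\end{align*}
Choose $\eps_0$, then $u$, then $\Gamma$, so that the right side is at most $(2^\gamma-1)t^{-\gamma}=\Phi(t)-\Phi(t/2)$. This proves (\ref{ind}).
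\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Here the constants depend only on $\nu,a,A$. Note that $\omega\le1$. Put $k'=k/D^\nu$, $g=\lceil\omega^{-1/4}\rceil$ and $t_j=1/4+4j/D$. A \emph{run of level $j$} is a set of $D^jk'$ successive blocks. For $G\subset\cZ$, let $M_G$ be the maximum over $z\in G$ of the average of the $W_{i,z}$ along the run, and let $\Sigma(G)=\sum_{z\in G}(24m_z)^r$. We prove that, for $0\le j\le\nu$, every run of level $j$ and every $G$ with $|G|\le g^j$,
\begin{equation}\label{run}
\PP(M_G\ge t_j)\preceq\Sigma(G)+\begin{cases}\omega^{3/4},&j=0,\\ \omega,&j\ge1.\end{cases}
\end{equation}
The case $j=\nu$ is the lemma.

\medskip\noindent{\it Level $0$.}
Here $G=\{z\}$. Let $\bar W$ be the average along the run, and $\bar W^*$ the average of independent variables with the same marginal laws. Remove the blocks one at a time, applying (\ref{eta}) to real and imaginary parts. For real $\theta$, this gives
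\[
\big|\E e^{\mathrm i\theta\bar W}-\E e^{\mathrm i\theta\bar W^*}\big|\preceq k'|\theta|\Lambda\ell^{-a}\le|\theta|k^{a+1}\omega\le|\theta|\omega^{3/4}.
\]
Fix a smooth $\psi$ with $\mathbf 1_{[1/4,1]}\le\psi\le\mathbf 1_{[1/8,2]}$. By Fourier inversion, $|\E\psi(\bar W)-\E\psi(\bar W^*)|\preceq\omega^{3/4}$. Chernoff's bound gives $\PP(\bar W^*\ge1/8)\le(8e\,m_z)^{k'/8}\le(24m_z)^r$. Hence (\ref{run}) holds for $j=0$.

\medskip\noindent{\it From level $j$ to level $j+1$.}
Let $|G|\le g^{j+1}$. Split the run into $D$ runs of level $j$, with maxima $M_G^1,\dots,M_G^D$. Put $F_l=1\wedge D(M_G^l-t_j)_+$. Splitting $G$ into at most $g$ sets of size at most $g^j$ gives
\[
\E F_l\preceq\Sigma(G)+g\omega^{3/4}\preceq\Sigma(G)+\omega^{1/2}.
\]
Since also $\E F_l\le1$, it follows that $\E F_l\,\E F_{l'}\preceq\Sigma(G)+\omega$.

Suppose $M_G\ge t_j+4/D$. The numbers $M_G^l\in[0,1]$ have average at least $M_G$, so at least three of them are $\ge t_j+1/D$. Thus $F_lF_{l'}=1$ for some pair with $|l-l'|\ge2$.

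For each $F_l$, the number of variables times the Lipschitz constant is at most $D\Lambda$, whatever the size of $G$. Two runs with $|l-l'|\ge2$ are at distance at least $k'\ell$. So $|\cov(F_l,F_{l'})|\preceq\omega$. Summing $\E F_lF_{l'}$ over these pairs proves (\ref{run}) at level $j+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
In all cases $h_0\ge n^{-a/(2a\rho+\kappa)}$; for $a\ge a_*$ this follows from $\kappa\le ad$. Since $a>1$ and $\kappa\ge d+1$,
\[
n^{-a}h_0^{-(\rho+d+1)}\le h_0^{2a\rho+\kappa-\rho-d-1}\le h_0^\rho .
\]
Also $h_0\ge n^{-1/(2\rho+d)}$.

Fix $j$ and write $h=h_j$. Since $k=O(\log^3n)$ and $L\le n^{d/(2\rho+d)}$, we have $\ell\asymp n/k$. For the same reason $|\cZ|\le n$. With $p=Lh^d$, the choice of $L$ gives $L^{1/d-1}h^{-2d}\asymp h^{-\kappa}$, and so
\[
h^{-d}\Theta(p)\asymp h^{-d}+\big(\lambda(p)h^{-\kappa}\big)^{1/a}.
\]
For a given block $i$, let $V_{i,N}$ be the $N$-th largest of the variances of the $Y_i(z)$, $z\in\cZ$. Lemma~\ref{l1}, applied at the $N$ points with the largest variances, gives
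\begin{equation}\label{sorted}
V_{i,N}\preceq\frac kn\Big(h^{-d}+N^{-1/(4a)}\big(\lambda(p)h^{-\kappa}\big)^{1/a}\Big).
\end{equation}
We now use $(j+1)^2h_0^{2\rho}\preceq h^{2\rho}$ and distinguish two cases.
\begin{itemize}
\item If $a\ge a_*$, the bracket in (\ref{sorted}) is $\preceq h^{-d}$, with an extra factor $\log^{3/4}n$ when $(d,a)=(1,2)$. By the choice of $h_0$, $V_{i,N}\preceq k_*h^{2\rho}$. Put $c=0$ and $r_*=2$.
\item If $a<a_*$, put $c=\frac1{4a}\wedge\frac{\kappa-ad}{2a\rho+\kappa}>0$ and $r_*=\lceil2/c\rceil$. Then $h_0^{-d}/n\le h_0^{2\rho}n^{-c}\le h_0^{2\rho}N^{-c}$. Moreover $\lambda(p)\preceq\lambda_n$ and $(\lambda_nh_0^{-\kappa})^{1/a}=nh_0^{2\rho}$.
\end{itemize}
In both cases $V_{i,N}\preceq k_*h^{2\rho}N^{-c}$.

Take $\nu=\lfloor4d/\rho\rfloor+1$, $D=16\nu$ and $k_*=8D^\nu r_*$. The exponent in Lemma~\ref{l2} is then $r=r_*(j+1)^2b_n$. For a large constant $C_2$, let $\tau=C_2h^\rho$ and
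\[
W_{i,z}=1\wedge\big(|Y_i(z)-\E Y_i(z)|/\tau-1\big)_+,\qquad m_z=\max_i\var Y_i(z)/\tau^2 .
\]
Then $\E W_{i,z}\le m_z$. As $\Lip(Y_i(z))\preceq1/(\ell h^{d+1})$, we can choose $C_2$ so that the bias (\ref{bias}) is at most $\tau$ and
\[
\Lip(W_{i,z})\le\Lambda/\ell\quad\text{with}\quad\Lambda=h^{-(\rho+d+1)},\qquad 24V_{i,N}/\tau^2\le e^{-1}N^{-c}.
\]
We have $\omega\asymp n^{-a}h^{-(\rho+d+1)}\le h_0^\rho$ and $|\cZ|\preceq h_0^{-d}$. Since $h_0$ decreases as a power of $n$, both conditions of Lemma~\ref{l2} hold for large $n$.

If $a\ge a_*$, then $\sum_z(24m_z)^r\le|\cZ|e^{-r}\le e^{-(j+1)^2b_n}$, since $|\cZ|\le e^{b_n}$. If $a<a_*$, then
\[
\sum_z(24m_z)^r\le ke^{-r}\sum_{N\ge1}N^{-cr}\preceq e^{-r/2}\le e^{-(j+1)^2}.
\]
Finally, if $|\tilde f_j(z)-f(z)|>3\tau$, then $W_{i,z}=1$ for at least half of the blocks. Lemma~\ref{l2} and (\ref{interp}) conclude the proof, with $C_*$ large enough.
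\end{proof}

\subsection*{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{th1}]
{\it Upper bound.} The argument works for both choices of $\cX$ and for all $(d,a)$. Let $-1\le j\le j_*$, and suppose that no $E_l$ with $l>j$ occurs. Start from $\|f\|_\infty\le C_*h_{j_*+1}^\rho$. A descending induction shows that $f_l^*=\tilde f_l$ on $\cX$ for $j<l\le j_*$, and that $\|f^*_{j+1}-f\|_{\cX}\le C_*h_{j+1}^\rho$. Each remaining step moves the estimator by at most $2C_*h_{l+1}^\rho$. So $\|\hat f_n-f\|_{\cX}\preceq h_{j+1}^\rho$.

Considering the largest index $j$ for which $E_j$ occurs, Lemma~\ref{l3} gives
\[
\E\|\hat f_n-f\|_{\cX}^q\preceq h_0^{\rho q}+\sum_{j=0}^{j_*}h_j^{\rho q}\,\PP(E_j)\preceq h_0^{\rho q}+n^{-a}\sum_{j=0}^{j_*}h_j^{\rho q-(\rho+d+1)}.
\]
If $\rho q>\rho+d+1$, the last term is $\preceq n^{-a}$. Otherwise it is at most $(j_*+1)h_0^{\rho q+\rho}\preceq h_0^{\rho q}$. Thus
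\begin{equation}\label{upper}
\big(\E\|\hat f_n-f\|_{\cX}^q\big)^{1/q}\preceq h_0^\rho+n^{-a/q}.
\end{equation}
When $\cX$ is a point, this is the required bound.

\medskip
For the lower bounds take $x=0$; any pair $(d,a)$ is allowed. The term $n^{-\rho/(2\rho+d)}$ is the classical minimax lower bound at a point for i.i.d.\ samples from a H\"older ball \cite{St80,Tsy}. It holds in probability, hence for all $q>0$.

For the two other terms, fix a smooth compactly supported density $f_0\in\mathcal C_\rho(H/3)$ which equals its maximum $c_0$ on the unit ball. Such a density is obtained by dilation. Let $\theta\in(0,1)$ be a small constant.

\medskip\noindent{\it The term $n^{-a/q}$.}
Let $f_1=2^{-d}f_0(\cdot/2)$. Apply Proposition~\ref{hmm} with $J=1$, $\varphi_0=f_0$, $\varphi_1=f_1$, $\pi_1=\theta n^{-a}$ and $R=n$. Here $w_1\preceq1$, so the resulting law $P$ is in $\cP$ for small $\theta$. Its marginal density $f$ satisfies $|f(0)-f_1(0)|\asymp1$.

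Let $P_1$ be the i.i.d.\ law with density $f_1$. The chain stays in state $1$ from time $1$ to time $n$ with probability at least $\pi_1/e$. Hence $P\ge(\pi_1/e)P_1$ on the sample. For any estimator,
\[
\E_P|\hat f_n(0)-f(0)|^q+\E_{P_1}|\hat f_n(0)-f_1(0)|^q\ge\frac{\pi_1}e\Big|\frac{f(0)-f_1(0)}2\Big|^q\succeq n^{-a}.
\]

\noindent{\it The term $\delta_n$.}
Put $h=\delta_n^{1/\rho}$ and $R=nh^{2\rho}=(\lambda_nh^{-\kappa})^{1/a}$. If $d\ge2$, take $J=1$ and $T_1=h^{-(\rho\wedge d)}$. If $d=1$, take $J=\lfloor(\rho\wedge1)\log_2(1/h)\rfloor$ and $T_j=2^j$. In both cases $J\asymp\lambda_n$ and, for $1\le j\le J$,
\[
2\le T_j\le h^{-\rho},\qquad s_j:=T_j^{1/d}h\le1,\qquad s_j^{d+1}/T_j^2=h^\kappa .
\]
Fix a smooth $\zeta:\R^d\to[0,1]$ supported in the unit ball, with $\zeta(0)=1$. Let
\[
\Delta_j=\frac{c_0}4\big(T_j\zeta(\cdot/h)-\zeta(\cdot/s_j)\big).
\]
Then $\int\Delta_j=0$, $\|\Delta_j\|_\infty\le c_0T_j/4$ and $\Delta_j(0)\ge c_0T_j/8$. For $1\le j\le J$ set
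\[
\pi_j=\frac\theta{JT_j^2},\qquad\pi_j'=\pi_j(1+h^\rho T_j)\le2\pi_j ,
\]
and give the remaining masses, both at least $1/2$, to state $0$. Define
\[
\varphi_0=f_0-\sum_{j\ge1}\pi_j\Delta_j,\qquad\varphi_j=\varphi_0+\Delta_j .
\]
These functions are at least $c_0/2$ on the unit ball and equal $f_0$ outside it. So they are densities, with $\varphi_0\le2c_0$ and $\varphi_j\le c_0T_j$.

Let $P$ and $P'$ be the laws of Proposition~\ref{hmm} built from $\pi$ and $\pi'$, with the same $\varphi_j$ and $R$. Both belong to $\cP$ when $\theta$ is small:
\begin{itemize}
\item The function $\Delta_j$ is supported in a ball of radius $s_j$, and $\int|\Delta_j|\preceq s_j^d$. So we may take for $w_j$ a fixed multiple of $s_j^{d+1}$. Then $\pi'_jw_j\preceq\theta h^\kappa/J\preceq\theta R^{-a}$, which gives [H1].
\item The marginal densities are $f_0$ and
\[
f_\star=f_0+\frac{\theta h^\rho}J\sum_{j=1}^J\frac{\Delta_j}{T_j}.
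\]
Each $\Delta_j/T_j$ has H\"older norm $\preceq h^{-\rho}$, which gives [H2].
\item The densities of pairs are at most $4c_0^2+2\theta c_0^2\le H^2$, which gives [H3].
\end{itemize}
We have $f_\star(0)-f_0(0)\ge\theta c_0h^\rho/8$, whereas
\[
\chi^2(\pi',\pi)=h^{2\rho}\sum_{j\ge1}\pi_jT_j^2+\frac{h^{2\rho}}{\pi_0}\Big(\sum_{j\ge1}\pi_jT_j\Big)^2\preceq h^{2\rho}.
\]
The two samples are generated in the same way from the renewal times and the states drawn. Only the law of these draws differs, and their mean number is at most $1+n/R$. The Kullback divergence between the samples is therefore $\preceq(1+n/R)h^{2\rho}\preceq1$.

Between two laws at divergence at most $\alpha$, every test errs with probability at least $e^{-\alpha}/4$ under one of them \cite[Theorem~2.2]{Tsy}. Hence, under $P$ or $P'$, any estimator makes an error $\succeq h^\rho=\delta_n$ with probability bounded away from zero.
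\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The upper bound is (\ref{upper}) with $\cX$ a ball. The lower bounds $\delta_n$ and $n^{-a/q}$ follow from those at $x=0$. The term $(\log n/n)^{\rho/(2\rho+d)}$ is the classical minimax lower bound in the uniform norm for i.i.d.\ samples from a H\"older ball, again valid in probability \cite{Kh,St83}.

If $a\ge a_*$, then $b_n\ge\log n$, and Lemma~\ref{l3} gives $\PP(\bigcup_jE_j)\preceq n^{-1}+h_0^\rho$. This is summable along the powers of $2$. Outside $\bigcup_jE_j$ the error is $\preceq h_0^\rho$. By the Borel--Cantelli lemma, the estimator computed from the first $2^{\lfloor\log_2n\rfloor}$ observations has the stated almost sure rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
By Lemma~\ref{l1} with $L=N=1$, the ordinary kernel estimator with bandwidth $h$ has mean square error
\[
\preceq h^{2\rho}+n^{-1}\Big(h^{-d}+\big(\lambda(h^d)h^{-2d}\big)^{1/a}\Big).
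\]
The upper bound follows with $h=n^{-1/(2\rho+d)}$ if $a\ge2$, and with $h=(\lambda_n/n^a)^{1/(2a\rho+2d)}$ if $a<2$.

Theorem~\ref{th1} gives the first term of the lower bound, and also the second one when $d=1$. Let $d\ge2$ and $h=n^{-a/(2a\rho+2d)}$. Repeat the construction used for $\delta_n$, with $J=1$, $T=T_1=h^{-d}$ and $R=h^{-2d/a}=nh^{2\rho}$. Since $\pi_1w_1\preceq\theta h^{2d}=\theta R^{-a}$, the law $P$ built from $\pi$ is still in $\cP$. So are the i.i.d.\ laws with densities $f_0$ and $f_0+\theta h^\rho\Delta_1/T$.

Suppose that the maximal risk of (\ref{lin}) at $0$ is at most $\theta c_0h^\rho/32$; otherwise there is nothing to prove. Comparing its biases under these two i.i.d.\ laws gives
\[
\int K_n(0,z)\Delta_1(z)\,dz\ge\Delta_1(0)-\frac{c_0T}{16}\ge\frac{c_0T}{16}.
\]
Under $P$, conditioning on the chain and using $2\le R\le n$,
\[
\var\hat f_n(0)\ge\Big(\frac{c_0T}{16}\Big)^2\frac{\pi_1(1-\pi_1)}{n^2}\sum_{s,t=1}^n\Big(1-\frac1R\Big)^{|s-t|}\succeq\frac Rn=h^{2\rho}.
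\]
The maximal risk is thus $\succeq h^\rho$ in every case.
\end{proof}

\end{document}
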